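# Point charges in the general capacity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a nonnegative kernel with bounded, upper semicontinuous sections, and consider its general capacity problems on all subspaces, with inf-compact costs bounded away from zero. We determine when all these problems have purely atomic optimal solutions, and we compute the worst-case loss from using only atomic measures. For bounded kernels and demands bounded away from zero where positive, we also compute the loss from using only finitely supported measures. Finally, we answer negatively a question of Artstein-Avidan and Slomka on weighted covering numbers.

*Mathematics Subject Classification:* 90C48, 28A33, 52C17.

*Keywords and phrases:* General capacity problem; Atomic measures; Weighted covering numbers.

## 1 Introduction

Let $X$ and $Y$ be metric spaces. Take nonnegative Borel functions $\varphi$ on $X\times Y$ (the *kernel*), $f$ on $Y$ (the *cost*) and $g$ on $X$ (the *demand*). Write $\varphi_x=\varphi(x,\cdot)$, $\langle\mu,h\rangle=\int h\,d\mu$ and $\Phi\mu(x)=\langle\mu,\varphi_x\rangle$. The *general capacity* (GC) problem is

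$$\text{minimize}\quad\langle\mu,f\rangle\tag{1.1}$$

$$\text{subject to}\quad \Phi\mu(x)\ge g(x)\quad\forall x\in X,\qquad\mu\ge0.\tag{1.2}$$

Gabriel [5] proved that GC has an optimal solution under Assumption 2.1 below. That solution is a weak limit, and the proof says nothing about its form. We ask for which kernels it can be replaced by a system of point charges, and what the replacement costs otherwise.

We fix the kernel, and take the worst case over the cost, the demand and the subspace of $Y$ in which charges may be placed. Under Assumption 2.1 the answers are as follows.

- Atomic optimal solutions always exist if and only if the linear span of the $\varphi_x$ contains no "tree" on a Cantor set. For continuous $\varphi_x$ and $\sigma$-compact $Y$, this means that $Y$ is a countable union of closed sets on which $\varphi$ has finite rank (Theorem 2.3).
- The worst ratio of the atomic value to the true value equals an independence index of the cone generated by the $\varphi_x$ (Theorem 2.4(a)).
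- For bounded $\varphi$, and demands bounded away from zero where positive, the worst ratio for finitely supported measures is the same index of the $\varphi_x$ themselves (Theorem 2.4(b)).

Section 3 treats translation kernels. It shows that discrete and Borel weighted covering numbers can differ, which settles the question in [2, Remark 1.4]. For $C^1$ domains their ratio is at most $2$, and this is sharp in dimension at least two.

Kernels of finite rank admit finitely supported solutions, by Richter's theorem [13] or the theory of separable games [4]. A converse concerning finite supports is in [15], and games with a unique, diffuse solution go back to [6]. The finite linear programs of [9], to which [5] refers, aggregate and relax the constraints, whereas our measures must satisfy (1.2) exactly. Holzman [10] characterizes the win-lose games all of whose subgames have a value in countably supported strategies.

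The closest earlier work concerns uniform additive errors. Haydon [8] related norm approximation by finite convex combinations to the absence of $\ell_1$, and Granero and Sánchez [7] gave quantitative versions. Van Handel [17], following Adams and Nobel [1], characterized the bounded, pointwise separable universal Glivenko–Cantelli classes by the absence of independent sequences. Theorem 2.4(b) is a one-sided counterpart of his theorem, with an exact constant and without separability. The first step of Lemma 2.8 is his argument. Our trees are of the kind Stegall [14] used for nonseparable duals.

Uniform additive estimates do not by themselves give Theorem 2.4(a), because a demand may take arbitrarily small positive values. We show that the absence of trees forces a Harnack inequality outside a set of small measure. This turns additive errors into relative ones, which we then remove by iteration.

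## 2 Solvability of GC by atomic measures

The hypotheses of [5] are the following.

**Assumption 2.1** (a) *Some finite measure satisfies (1.2) and has finite cost.*

(b) *The sets $\{f\le r\}$ are compact, and $f\ge\epsilon_0$ for a constant $\epsilon_0>0$.*

(c) *Each $\varphi_x$ is bounded and upper semicontinuous (u.s.c.).*

By [5, Theorem 2.2], these imply that GC attains its value $\min(\mathrm{GC})$.

Fix a kernel $\varphi\not\equiv0$ satisfying (c). A *$\varphi$-problem* is a GC problem on $X\times Y'$, where $Y'$ is a subspace of $Y$, with kernel $\varphi$ and with a cost and a demand $g\not\equiv0$ satisfying (a) and (b). Passing to $Y'$ amounts to charging an infinite cost outside it. By (b), $Y'$ is $\sigma$-compact and measures of finite cost are finite and Radon. From now on, "measure" means finite Radon measure.

A measure is *atomic* if it is concentrated on a countable set. Let $v_{\rm at}$ and $v_{\rm fin}$ be the infima of (1.1) over the atomic and the finitely supported feasible measures, with $\inf\emptyset=\infty$. Put

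$$G_{\rm at}(\varphi)=\sup\frac{v_{\rm at}}{\min(\mathrm{GC})},\qquad G_{\rm fin}(\varphi)=\sup\frac{v_{\rm fin}}{\min(\mathrm{GC})}.$$

The first supremum runs over all $\varphi$-problems. The second runs over those in which $g$ is bounded away from zero on $\{g>0\}$. Some such restriction is needed: finitely many charges cannot meet positive demands on infinitely many disjoint sets, even when the demands are summable.

Let $\Delta=\{0,1\}^{\mathbb N}$, and let $[s]$ be the cylinder of sequences beginning with the word $s$. A *Cantor set* in $Y$ is the image of a continuous injection of $\Delta$, and we identify it with $\Delta$.

**Definition 2.2** *Let $\mathcal H$ be a family of real functions on $Y$.*

(a) *$\mathcal H$ contains a* tree *if there are a Cantor set and functions $h_s\in\mathcal H$, indexed by the nonempty binary words, such that $|h_s-1_{[s]}|\le4^{-|s|}$ on $\Delta$.*

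(b) *For $0<\alpha<\beta\le1$, $\mathcal H$ is $(\alpha,\beta)$-independent if there are a Cantor set and $h_1,h_2,\ldots\in\mathcal H$ such that, for $\omega\in\Delta$,*

$$0\le h_k(\omega)\le\alpha\ \text{ if }\omega_k=0,\qquad\beta\le h_k(\omega)\le1\ \text{ if }\omega_k=1.$$

*The index $\Lambda(\mathcal H)$ is the supremum of $\beta/\alpha$ over such pairs. It is $1$ if there are none.*

We use four families $\mathcal S\subset\mathcal R\subset\mathcal C\subset\mathcal L$. They consist of the sections $\varphi_x$, their positive multiples, their finite positive combinations, and their finite linear combinations. The *rank* of a set $B\subset Y$ is the dimension of $\mathcal L|_B$. The *$\mu$-rank* of a Borel set $B$ is the dimension of the image of $\mathcal L$ in $L^\infty(\mu|_B)$.

**Theorem 2.3** *The following are equivalent.*

(i) *Every $\varphi$-problem has an atomic optimal solution.*

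(ii) *$\mathcal L$ contains no tree.*

(iii) *Every measure $\mu$ on $Y$ is concentrated on a countable union of Borel sets of finite $\mu$-rank.*

*If $Y$ is $\sigma$-compact and each $\varphi_x$ is continuous, these are also equivalent to:*

(iv) *$Y$ is a countable union of closed sets of finite rank.*

**Theorem 2.4** (a) *$G_{\rm at}(\varphi)=\Lambda(\mathcal C)$. This number is $\infty$ if $\mathcal R$ contains a tree, and is $\Lambda(\mathcal R)$ otherwise.*

(b) *If $\varphi\le1$, then $G_{\rm fin}(\varphi)=\Lambda(\mathcal S)$.*

**Corollary 2.5** *Let $\varphi_x$ be the indicator of a closed set $C_x$. Then both gaps belong to $\{1,\infty\}$. Moreover:*

(a) *$G_{\rm at}=\infty$ if and only if, on some Cantor set, every cylinder $[s]$ with $|s|\ge1$ is the trace of some $C_x$.*

(b) *$G_{\rm fin}=\infty$ if and only if, on some Cantor set, every set $\{\omega_k=1\}$ is the trace of some $C_x$.*

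The proofs need four lemmas and some standard facts.

Given a measure $\mu$, a *positive set* is a Borel set of positive measure. It contains compact positive sets of arbitrarily small diameter. A point $v$ is an *essential value* of a Borel map $\Psi$ on $B$ if $B\cap\Psi^{-1}(V)$ is positive for every neighbourhood $V$ of $v$. For maps into $\mathbb R^m$, almost every value is essential. Every family of Borel sets has an *essential union*, that is, a countable subunion containing each member up to a null set.

All our Cantor sets arise from nonempty compact sets $B_s$ such that

$$B_{s0},B_{s1}\subset B_s,\qquad B_{s0}\cap B_{s1}=\emptyset,\qquad\operatorname{diam}B_s\le1/|s|.\tag{2.1}$$

Sending $\omega$ to the point of $\bigcap_nB_{\omega_1\ldots\omega_n}$ defines a continuous injection that maps $[s]$ into $B_s$.

**Lemma 2.6** *Let $\mathcal H$ be a family of Borel functions, and let $A$ be a positive set containing no atom of $\mu$. Suppose that for all disjoint positive sets $B_1,\ldots,B_m\subset A$, all $i\le m$ and all $0<\eta<1/2$, there is $h\in\mathcal H$ such that*

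$$B_j\cap\{|h-\delta_{ij}|\le\eta\}\ \text{ is positive for every }j.\tag{2.2}$$

*Then $\mathcal H$ contains a tree.*

*Proof.* Start from $A$. At stage $n$, divide each set from the previous stage into two positive sets. This gives disjoint sets $B_s$, $|s|=n$. Apply the hypothesis with $\eta=4^{-n}$ to each index $s$ in turn, obtaining $h_s$, and each time replace all the sets by their subsets in (2.2). Finally, shrink them to compact positive sets satisfying (2.1). The functions $h_s$ form a tree on the resulting Cantor set. ∎

**Lemma 2.7** *Suppose that $\mathcal R$ contains no tree. For every measure $\mu$ and $\delta>0$ there are $M\ge1$ and a Borel set $U$ with $\mu(U)\le\delta$ such that, for each $x$,*

$$\varphi_x\le M\,\Phi\mu(x)\qquad\mu\text{-a.e. outside }U.\tag{2.3}$$

*Proof.* For $M\in\mathbb N$, let $U_M$ be an essential union of the sets $E_{x,M}=\{\varphi_x>M\Phi\mu(x)\}$, $x\in X$. The $U_M$ decrease up to null sets, so it suffices to show that $A=\bigcap_MU_M$ is null. Suppose that it is not.

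Let $B\subset A$ be positive, and fix $M$ and $0<\eta<1/2$. For some $x$ the set $B\cap E_{x,M}$ is positive, which forces $\Phi\mu(x)>0$. Let $c\ge M\Phi\mu(x)$ be an essential value of $\varphi_x$ on this set, and put $h=\varphi_x/c\in\mathcal R$. By the choice of $c$ and Markov's inequality,

$$\mu(B\cap\{|h-1|\le\eta\})>0,\qquad\mu\{h>\eta\}\le1/(\eta M).$$

Since $M$ is arbitrary, $A$ contains no atom. Taking $B=B_i$ and $1/(\eta M)<\min_j\mu(B_j)$ gives (2.2). Lemma 2.6 now produces a tree in $\mathcal R$, a contradiction. ∎

**Lemma 2.8** *Let $\mathcal H$ be a family of nonnegative u.s.c. functions, each at most $1$ $\mu$-a.e. Let $f\ge0$ be $\mu$-integrable, $\lambda>\Lambda(\mathcal H)$ and $\epsilon>0$. There is a finitely supported measure $\nu$ such that*

$$\langle\nu,f\rangle\le\langle\mu,f\rangle,\qquad\langle\mu,h\rangle\le\lambda\langle\nu,h\rangle+\epsilon\quad\forall h\in\mathcal H.$$

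*Proof. Step 1* (compare [17, Proposition 2.4 and §3.2]). Fix $0<\alpha<\beta\le1$ with $\beta/\alpha>\Lambda(\mathcal H)$. Say that $h$ *splits* $B$ if both $B\cap\{h<\alpha\}$ and $B\cap\{h\ge\beta\}$ are positive. For a finite Borel partition $\pi$, let $S(\pi,h)$ be the union of the cells split by $h$. This set decreases when $\pi$ is refined. We claim that

$$\inf_\pi\,\sup_{h\in\mathcal H}\mu(S(\pi,h))=0.\tag{2.4}$$

Otherwise there are $\delta>0$ and functions $h_\pi\in\mathcal H$ with $\mu(S(\pi,h_\pi))\ge\delta$ for all $\pi$. The indicators of these sets form a net, directed by refinement. It has a weak cluster point $H\ge0$ in $L^2(\mu)$, and $\langle\mu,H\rangle\ge\delta$. Hence $A=\{H>0\}$ is positive.

If $B_1,\ldots,B_m\subset A$ are positive, then $\int_{B_j}H\,d\mu>0$ for every $j$. So there is $\pi$ such that every $B_j$ is a union of cells and meets $S(\pi,h_\pi)$ in a positive set. Thus the single function $h_\pi$ splits all the $B_j$.

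We can therefore choose, inductively, functions $h_n\in\mathcal H$ and compact positive sets $B_s\subset A$ satisfying (2.1) and

$$B_{s0}\subset\{h_n<\alpha\},\qquad B_{s1}\subset\{\beta\le h_n\le1\}\qquad(|s|=n-1).$$

This makes $\mathcal H$ $(\alpha,\beta)$-independent, a contradiction. So (2.4) holds.

*Step 2.* Choose $\kappa$ with $\Lambda(\mathcal H)<\kappa<\lambda$. Put $t_j=(\kappa/\lambda)^j$, and take $J\ge1$ with $t_J\,\mu(Y)\le\epsilon/2$. Apply (2.4) to the pairs $(t_j/\kappa,t_j)$, $1\le j\le J$, and pass to a common refinement. We obtain a partition such that, for each $h$, the cells split at one or more of these pairs have total measure at most $\epsilon/2$.

In each positive cell $B$, choose a point $y_B$ of the support of $\mu|_B$ at which $f$ does not exceed its mean over $B$. Set $\nu=\sum_B\mu(B)\delta_{y_B}$. Then $\langle\nu,f\rangle\le\langle\mu,f\rangle$.

Fix $h$. Let $B$ be a positive cell that is not split at any of the pairs, and let $m$ be the essential supremum of $h$ on $B$. If $m>t_J$, choose $j$ with $t_j<m\le t_{j-1}$. The open set $\{h<t_j/\kappa\}$ is then null for $\mu|_B$, so it does not contain $y_B$. Hence

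$$h(y_B)\ge t_j/\kappa\ge m/\lambda,\qquad\text{and so}\qquad\int_Bh\,d\mu\le\lambda\,\mu(B)\,h(y_B).$$

The split cells contribute at most $\epsilon/2$ to $\langle\mu,h\rangle$, and so do the cells with $m\le t_J$. Summing over the cells proves the lemma. ∎

**Lemma 2.9** *Let $(h_k)$ be Borel functions as in Definition 2.2(b), and let $0<\delta<1$. There are a compact set $P\subset Y$ and a probability measure $\mu$ on $P$ such that*

$$\inf_k\langle\mu,h_k\rangle\ge(1-\delta)\beta,\qquad\inf_k\langle\nu,h_k\rangle\le\alpha\,\nu(P)\quad\text{for every atomic }\nu\text{ on }P.$$

*Proof.* Enumerate as $D_1,D_2,\ldots$ the clopen subsets of $\Delta$ whose Haar measure is at least $1-\delta$. Let $P$ and $\mu$ be the images of $\Delta$ and of Haar measure under the continuous map $z\mapsto(1_{D_k}(z))_k$. We regard $P$ as a subset of the given Cantor set. Then $\mu\{\omega_k=1\}\ge1-\delta$, which gives the first inequality.

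Every finite subset of $\Delta$ is disjoint from some $D_k$. So for each finite $F\subset P$ there is $k$ with $\omega_k=0$ on $F$, and then $\langle\nu,h_k\rangle\le\alpha\nu(P)+\nu(P\setminus F)$. For atomic $\nu$ the last term can be made arbitrarily small. ∎

We now prove the theorems. A demand that vanishes outside a countable set is Borel, and we use this without comment.

**Proof of Theorem 2.3.** *(i) implies (ii).* Suppose that $\mathcal L$ contains a tree $(h_s)$. It involves only countably many sections $\varphi_{x_k}$. By Lusin's theorem, these are all continuous on some compact $P\subset\Delta$ of positive Haar measure. Let $\mu$ be Haar measure restricted to $P$. Consider the problem on $Y'=P$ with

$$f=\sum_ka_k\varphi_{x_k},\qquad a_k=\frac{2^{-k}}{1+\sup\varphi_{x_k}},$$

and with $g=\Phi\mu$ on $\{x_k\}$ and $g=0$ elsewhere. The cost is continuous. It is also positive, since at each point some $h_s$ is nonzero. So this is a $\varphi$-problem.

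Every feasible $\nu$ satisfies

$$\langle\nu,f\rangle=\sum_ka_k\Phi\nu(x_k)\ge\sum_ka_k\Phi\mu(x_k)=\langle\mu,f\rangle.$$

An optimal $\nu$ therefore has $\Phi\nu(x_k)=\Phi\mu(x_k)$ for all $k$, and so $\langle\nu,h_s\rangle=\langle\mu,h_s\rangle$ for all $s$. The sum of the $h_s$ over the extensions $s$ of length $n$ of a word $t$ is within $2^{-n}$ of $1_{[t]}$ on $\Delta$. Hence $\nu$ and $\mu$ agree on cylinders. The only optimal solution is thus $\mu$, which has no atoms.

*(ii) implies (iii).* Let $A$ be the complement of an essential union of the Borel sets of finite $\mu$-rank, and suppose that $\mu(A)>0$. Every positive subset of $A$ has infinite $\mu$-rank. In particular, $A$ contains no atom.

Take $B_1,\ldots,B_m$ and $i$ as in Lemma 2.6. Choose $m$ sections that are linearly independent in $L^\infty(\mu|_{B_i})$, and let $\Psi:Y\to\mathbb R^m$ have them as coordinates. For $j\ne i$, let $v_j$ be an essential value of $\Psi$ on $B_j$. Some nonzero linear functional $\ell$ vanishes on these $m-1$ vectors. By independence, $h=\ell\circ\Psi\in\mathcal L$ has a nonzero essential value on $B_i$, and we scale $\ell$ to make it $1$. Then (2.2) holds, so $\mathcal L$ contains a tree.

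*(iii) implies (i).* Let $\mu^*$ be an optimal solution. By (iii) and Lusin's theorem, $\mu^*$ is concentrated on countably many disjoint compact sets $B\subset Y'$ with two properties. First, $B$ is the support of $\mu^*|_B$. Second, $\mathcal L$ is spanned modulo null sets on $B$ by finitely many sections $\psi_1,\ldots,\psi_m$ that are continuous on $B$.

Given $x$, write $\varphi_x=\sum c_i\psi_i$ a.e. on $B$. The set where $\varphi_x<\sum c_i\psi_i$ is open in $B$ and null, hence empty.

Richter's theorem [13] states that the integrals of finitely many integrable functions can be reproduced by a finitely supported measure. Let $\nu_B$ be such a measure on $B$ for $\mu^*|_B$ and the functions $f,\psi_1,\ldots,\psi_m$. Then

$$\langle\nu_B,\varphi_x\rangle\ge\sum_ic_i\langle\nu_B,\psi_i\rangle=\int_B\varphi_x\,d\mu^*.$$

So $\sum_B\nu_B$ is atomic and feasible, and it has the same cost as $\mu^*$.

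*Condition (iv).* Clearly (iv) implies (iii). Suppose that (iv) fails. By continuity, taking closures preserves rank. So some compact $K\subset Y$ is not a countable union of sets of finite rank. Remove from $K$ all relatively open subsets that are such unions. By the Lindelöf property, what remains is a nonempty compact set $A$ whose nonempty relatively open subsets all have infinite rank. In particular, $A$ has no isolated point.

Now repeat the construction of $h$ above and the proof of Lemma 2.6. Use nonempty relatively open subsets of $A$ in place of positive sets, values in place of essential values, and strict inequality in (2.2). At each stage, shrink the sets so that their closures lie in the current sets and satisfy (2.1). This gives a tree in $\mathcal L$, so (ii) fails. ∎

**Proof of Theorem 2.4.** *Lower bounds.* Suppose that $\mathcal C$ is $(\alpha,\beta)$-independent, and take $P$ and $\mu$ from Lemma 2.9. Let $Y'=P$ and $f\equiv1$. Let $g=\Phi\mu$ at the countably many points $x$ that occur in the $h_k$, and $g=0$ elsewhere. Then $\min(\mathrm{GC})\le1$.

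A feasible $\nu$ satisfies $\langle\nu,h_k\rangle\ge\langle\mu,h_k\rangle$ for all $k$, because $h_k$ is a positive combination of sections. By Lemma 2.9, $v_{\rm at}\ge(1-\delta)\beta/\alpha$. Thus $G_{\rm at}\ge\Lambda(\mathcal C)$.

If $h_k=\varphi_{x_k}$, we may instead take $g=(1-\delta)\beta$ on $\{x_k\}$ and $g=0$ elsewhere. This gives $G_{\rm fin}\ge\Lambda(\mathcal S)$.

*Trees.* Suppose that $(h_s)$ is a tree in $\mathcal R$. The functions

$$u_k=\sum_{|s|=k,\ s_k=1}h_s\in\mathcal C$$

satisfy $|u_k(\omega)-\omega_k|\le2^{-k}$ on $\Delta$. Fix $n\ge2$, and restrict the functions $u_k/(1+2^{-n})$, $k>n$, to a cylinder of length $n$. They show that $\Lambda(\mathcal C)\ge2^n-1$. Hence $\Lambda(\mathcal C)=G_{\rm at}=\infty$.

*Upper bound in (b).* Let $\mu^*$ be optimal for a $\varphi$-problem in which $g\ge c>0$ on $\{g>0\}$. Let $\lambda>\Lambda(\mathcal S)$ and $0<\epsilon<c$. Lemma 2.8, applied on $Y'$, gives a finitely supported $\nu$ with $\langle\nu,f\rangle\le\min(\mathrm{GC})$ and $\lambda\Phi\nu\ge(1-\epsilon/c)g$. So $v_{\rm fin}\le\lambda(1-\epsilon/c)^{-1}\min(\mathrm{GC})$. Now let $\epsilon\downarrow0$ and $\lambda\downarrow\Lambda(\mathcal S)$.

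*Upper bound in (a).* It remains to show that $G_{\rm at}\le\Lambda(\mathcal R)$ when $\mathcal R$ contains no tree. Since $\Lambda(\mathcal R)\le\Lambda(\mathcal C)\le G_{\rm at}$, this will finish the proof. Fix a $\varphi$-problem, $\lambda>\Lambda(\mathcal R)$ and $0<\epsilon<1/2$, and work on $Y'$.

We claim that for every measure $\mu$ of finite cost there are a finitely supported $\nu$ and a measure $\mu'$ such that

$$\Phi\mu\le\lambda\Phi\nu+\Phi\mu',\qquad\langle\nu,f\rangle\le\langle\mu,f\rangle,\qquad\langle\mu',f\rangle\le2\epsilon\langle\mu,f\rangle.\tag{2.5}$$

Choose $U$ and $M$ from Lemma 2.7, with $\mu(U)$ so small that $\int_Uf\,d\mu\le\epsilon\langle\mu,f\rangle$. Let $\mu_1$ be the restriction of $\mu$ to the complement of $U$. For $\Phi\mu(x)>0$, the functions $\varphi_x/(M\Phi\mu(x))$ belong to $\mathcal R$ and are at most $1$ $\mu_1$-a.e. Apply Lemma 2.8 to them and to $\mu_1$, with error $\epsilon/M$. Multiplying by $M\Phi\mu(x)$, we obtain

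$$\Phi\mu_1\le\lambda\Phi\nu+\epsilon\,\Phi\mu.$$

This also holds, trivially, where $\Phi\mu=0$. So (2.5) holds with $\mu'=\mu|_U+\epsilon\mu$.

Now start from an optimal solution $\mu^{(0)}$, and apply (2.5) repeatedly to the remainder. We get finitely supported measures $\nu_n$ and measures $\mu^{(n)}$ with

$$g\le\lambda\Phi(\nu_1+\cdots+\nu_n)+\Phi\mu^{(n)},\qquad\langle\mu^{(n)},f\rangle\le(2\epsilon)^n\min(\mathrm{GC}).$$

Since $f\ge\epsilon_0$ and $\varphi_x$ is bounded, $\Phi\mu^{(n)}(x)\to0$ for each $x$. Therefore the atomic measure $\lambda\sum_n\nu_n$ is feasible. Its cost is at most $\lambda(1-2\epsilon)^{-1}\min(\mathrm{GC})$. Let $\epsilon\downarrow0$ and $\lambda\downarrow\Lambda(\mathcal R)$. ∎

**Proof of Corollary 2.5.** If $c\varphi_x$ satisfies the inequalities of Definition 2.2(a) or (b), then on $\Delta$ the function $\varphi_x$ equals $1_{[s]}$ or $\omega_k$, respectively. So $\Lambda(\mathcal S)=\Lambda(\mathcal R)\in\{1,\infty\}$, and (b) follows.

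If all the sets $\{\omega_k=1\}$ are traces, then all cylinders are traces on a smaller Cantor set. Indeed, enumerate the words $s$ and take the image of $z\mapsto(1_{[s]}(z))_s$. Hence (a) follows from Theorem 2.4(a). ∎

**Remark 2.10** (a) Every finite value $1/\alpha\ge1$ of the gaps occurs. Take $X=\mathbb N$, $Y=\Delta$ and $\varphi(k,\omega)=\alpha+(1-\alpha)\omega_k$.

(b) Let $Y\subset\mathbb R^d$ be open and connected, and let the $\varphi_x$ be real analytic. By Baire's theorem, condition (iv) holds only if $\varphi$ has finite rank on all of $Y$.

(c) Let $Y$ be the unit sphere in $\mathbb R^3$, $X=\mathbb R^3\setminus Y$ and $\varphi(x,y)=1/|x-y|$. Surface measure has bounded potential, while for every $M$ the open sets $\{\varphi_x>M\}$ cover $Y$. So the conclusion of Lemma 2.7 fails, and this electrostatic kernel has $G_{\rm at}=\infty$.

## 3 Translation kernels

Let $X=Y=\mathbb R^d$, let $T$ be compact with nonempty interior, and put $\varphi_T(x,y)=1_T(x-y)$. Convex bodies already separate the three properties studied above.

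**Theorem 3.1** *Let $T$ be a convex body in $\mathbb R^d$.*

(a) *Some $\varphi_T$-problem has no atomic optimal solution.*

(b) *$G_{\rm at}(\varphi_T)=1$ if $d=1$, and $G_{\rm at}(\varphi_T)=\infty$ if $d\ge2$.*

(c) *$G_{\rm fin}(\varphi_T)=1$ if $d\le2$. For each $d\ge3$, some convex body has $G_{\rm fin}(\varphi_T)=\infty$.*

*Proof.* (b) Let $d=1$. Any Cantor set has a cylinder of diameter less than the length of $T$. The intervals $x-T$ cut only initial or final segments from it, so they cannot cut out three disjoint subcylinders. Corollary 2.5 gives $G_{\rm at}=1$.

Let $d\ge2$, and let $H$ be a hyperplane parallel to one that exposes a point of $-T$. Some translates of $-T$ meet $H$ in sets of arbitrarily small diameter with nonempty relative interior. Translating these along $H$ covers $H$. So the conclusion of Lemma 2.7 fails for Lebesgue measure on a cube in $H$, and $G_{\rm at}=\infty$.

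(a) For $d\ge2$ this follows from (b). For $d=1$, let $\mu$ be Lebesgue measure on an interval shorter than $T$. The sections include all initial segments of this interval, so every positive set has infinite $\mu$-rank. Now apply Theorem 2.3.

(c) The translates of a convex body in dimension at most two have VC-dimension at most $3$ [12]. The sets $\{\omega_k=1\}$ shatter arbitrarily large finite sets, so Corollary 2.5 gives $G_{\rm fin}=1$.

For $d=3$ we adapt the example of infinite VC-dimension in [12]. Identify $\Delta$ with the ternary Cantor set, and put

$$q(u,v)=(u,v,u^2+v^2),\qquad F=(\Delta\times\{0\})\cup\{(\omega,1/k):\omega_k=1\}.$$

The set $F$ is compact, and $T=\operatorname{conv}q(F)$ is a convex body. By strict convexity of the paraboloid, $q(u,v)\in T$ only if $(u,v)\in F$. With $x_k=q(0,1/k)$ and $y_\omega=-q(\omega,0)$ we have $x_k-y_\omega=q(\omega,1/k)$. Hence $\varphi_T(x_k,y_\omega)=\omega_k$, and $G_{\rm fin}=\infty$. For $d>3$, take the product of $T$ with a cube. ∎

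The gaps above allow the charges to be confined to a small set. We finish with the classical problem in which they are unrestricted and $f\equiv1$.

For a compact set $K$, let $N^*(K,T)$ be the least mass of a measure with $\mu(x-T)\ge1$ for all $x\in K$. This is a $\varphi_T$-problem on $Y'=K-T$. Let $N_\omega(K,T)$ be the corresponding infimum over finitely supported measures. Artstein-Avidan and Slomka [2, Theorem 1.3] proved that $N^*(K,T)$ equals the weighted separation number $M_\omega(K,-T)$. In [2, Remark 1.4] they left open whether $N_\omega(K,T)$ does too, that is, whether $N_\omega=N^*$.

**Theorem 3.2** (a) *For all $d\ge1$, $\epsilon>0$ and $L>0$ there are a cube $K$ and a compact set $T$ with nonempty interior such that $N^*(K,T)\le1+\epsilon$ and $N_\omega(K,T)\ge L$.*

(b) *If $T$ is the closure of a bounded $C^1$ domain, then $N_\omega(K,T)\le2N^*(K,T)$ for every compact $K$.*

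(c) *For $d\ge2$ the constant $2$ is best possible, even if $K$ is a box and $T$ is $C^\infty$-diffeomorphic to a closed ball.*

*Proof.* Write $|\cdot|$ for Lebesgue measure, and let $\delta>0$ be small.

(a) Take a compact nowhere dense set $Z\subset[0,1]^d$ with $|Z|\ge1-\delta$. Let $K=[0,\delta]^d$ and $T=Z\cup J$, where $J$ is a closed cube with $0<|J|\le|K|/L$. Lebesgue measure on $[-1,\delta]^d$, divided by $|Z|$, is feasible. So $N^*\le(1+\delta)^d/(1-\delta)$.

Let $\nu$ be feasible and finitely supported. The set $\operatorname{supp}\nu+Z$ is nowhere dense, so $\nu(x-J)\ge1$ for a dense set of $x\in K$. By upper semicontinuity this holds on all of $K$. Integrating over $K$ gives $\nu(\mathbb R^d)\,|J|\ge|K|$.

(b) Since $\partial T$ is compact and $C^1$, there is a ball $B$ centred at $0$ such that $|T\cap(z+B)|\ge(\frac12-\delta)|B|$ for all $z\in T$. Let $\rho$ be the convolution of an optimal measure with $1_B/|B|$. Then $\rho$ has mass $N^*$, compact support and bounded density. Moreover, $\rho(x-T)\ge\frac12-\delta$ for $x\in K$.

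Move the mass of $\rho$ to the nearest points of the lattice $\eta\mathbb Z^d$. The mass of $x-T$ changes by at most a constant times the volume of the $\eta\sqrt d$-neighbourhood of $\partial T$. This tends to $0$ with $\eta$, uniformly in $x$. Hence $N_\omega\le N^*/(\frac12-\delta)$, and we let $\delta\downarrow0$.

(c) Take a compact nowhere dense set $Z\subset[0,1]^{d-1}$ with $|Z|\ge1-\delta$, and a smooth function $\psi:\mathbb R^{d-1}\to[0,\frac12]$ vanishing exactly on $Z$. Let $T_0$ be a convex body with $C^\infty$ boundary such that $[0,1]^d\subset T_0\subset\mathbb R^{d-1}\times[0,1]$. Let $T$ be its image under the diffeomorphism $(u,v)\mapsto(u,(1-\psi(u))v)$. Then

$$Z\times[0,1]\subset T\subset\mathbb R^{d-1}\times[0,1],\qquad T\cap\{v=1\}=Z\times\{1\}.$$

Put $K=[0,\delta]^{d-1}\times[0,1]$. The $(d-1)$-dimensional Lebesgue measure on $[-1,\delta]^{d-1}\times\{0\}$, divided by $|Z|$, is feasible. So $N^*\le(1+\delta)^{d-1}/(1-\delta)$.

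Let $\nu$ be feasible and finitely supported. Choose $a\in[0,\delta]^{d-1}$ with $a-w\notin Z$ for every atom of the form $(w,0)$. The atoms in $(a,0)-T$ have last coordinate at most $0$. The atoms in $(a,1)-T$ have positive last coordinate, by the choice of $a$. Each group has mass at least $1$, so $N_\omega\ge2$. Letting $\delta\downarrow0$ proves (c). ∎

**Remark 3.3** For convex $T$ one does have $N_\omega=N^*$, as a consequence of a theorem of Bukh and Nivasch [3]. They show that every finite $P\subset\mathbb R^d$ admits a multiset $A$, of size bounded in terms of $d$ and $\epsilon$, such that $\#(A\cap C)/\#A\ge\#(P\cap C)/\#P-\epsilon$ for all convex $C$.

Apply this to finite sets whose uniform distributions converge weakly to the normalized optimal measure $\mu$. Let $\nu$ be a vague limit point of the uniform distributions on the multisets. It is finitely supported and has mass at most $1$. Testing on closed neighbourhoods of $x-T$, and shrinking them, gives $\nu(x-T)\ge\mu(x-T)-\epsilon$ for every $x$. Rescaling $\nu$ and letting $\epsilon\downarrow0$ gives the equality.
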